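# THE EFFECTIVE DIMENSION OF THE MUNDLAK-CHAMBERLAIN DEVICE: INFERENCE WITHOUT SPARSITY UNDER LINEAR COVARIANCE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the effect of a time invariant regressor in a correlated random effects panel with $N$ individuals, $T$ periods and $p$ time varying covariates. The Mundlak-Chamberlain device introduces $d=Tp$ controls. We allow $d$ to exceed $N$ and impose no sparsity. Instead, we assume moment bounds on linear and quadratic forms, and that the covariance matrix of the controls is well conditioned and lies in a known linear space containing the identity.

For every such space, the difficulty of the problem is governed by one number, $\rho=\|\sum_kB_k\otimes B_k\|$, where $\{B_k\}$ is an orthonormal basis of the space. If $\rho\le cN/\log N$ and $d\le N^2$, the minimax rate is $N^{-1/2}+\sqrt d/N$, as if the covariance matrix were known. If $\rho\ge N^{1+\delta}$, no estimator converges uniformly at any polynomial rate. For $\rho=o(N/\log N)$, $d=o(N^2)$ and conditional variances bounded away from zero, we construct uniformly valid confidence intervals whose length has the optimal order. The errors may be heteroskedastic and serially dependent.

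For stationary covariates $\rho$ is of order $p$, whatever the value of $T$. The device can then carry almost $N^2$ coefficients, provided $p\le cN/\log N$. Leaving the first period unrestricted raises $\rho$ to order $p\sqrt T$ when $p\ge2$.

*Keywords:* Panel data, correlated random effects, Mundlak-Chamberlain, dense models, covariance structures, minimax lower bounds, uniform inference.

*JEL-codes:* C13, C23, C55.

## 1. INTRODUCTION

In this paper we ask how many individuals are needed to apply the Mundlak-Chamberlain device when its coefficients are not sparse. The model is

$$y_{i,t}=\alpha w_i+v_{i,t}'\beta+c_i+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1}$$

Here $w_i$ is a scalar time invariant regressor, $v_{i,t}$ is a $p\times1$ vector of time varying covariates, and $c_i$ is unobserved. Write $v_i=(v_{i,1}',\dots,v_{i,T}')'$. We use the device of Mundlak (1978) and Chamberlain (1982, 1984) in the form adopted by Kock (2016):

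$$E(c_i\mid w_i,v_i)=\sum_{t=1}^T\phi_t'v_{i,t}.\tag{2}$$

The parameter of interest is $\alpha$. The within transformation removes it, so it is the parameter for which (2) is needed.

The cost of (2) is that one must control for all $d=Tp$ entries of $v_i$, and least squares cannot do so when $d\ge N$. Kock (2016) overcame this by means of the Lasso. His uniform confidence bands require both the coefficient vector and the relevant row of the inverse covariance matrix to have $o(\sqrt N)$ non-zero entries. This may fail. If the covariates are noisy indicators of $c_i$, for example, each of them will typically enter (2) in every period.

Panels offer another source of information. The $d$ controls are repeated measurements of the same $p$ variables, so their covariance matrix has structure. Stationarity, moving average dependence and error components all place linear restrictions on it. Such restrictions have long been used in panel data analysis (Abowd and Card, 1989), and they concern observed variables only. We determine, up to logarithmic factors, which linear restrictions can take the place of sparsity.

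Let $\mathcal L$ be any linear space of symmetric matrices containing the identity, with orthonormal basis $\{B_k\}$. We call

$$\rho=\Big\|\sum_kB_k\otimes B_k\Big\|\tag{3}$$

its *effective dimension*. Suppose that the covariance matrix of the controls lies in $\mathcal L$ and that the eigenvalue and moment conditions of Section 2 hold. Our contributions are the following.

1. We prove an oracle inequality. When $\rho\le cN/\log N$, a one-pass estimator attains the rate $N^{-1/2}+\sqrt d/N$. For $d\le N^2$ this rate is optimal even if the covariance matrix is known.
2. We prove a converse for every $\mathcal L$. When $d\le N^{2-\delta}$, the oracle rate is lost once $\rho$ exceeds $N$ by a power of $\log N$. When $\rho\ge N^{1+\delta}$, all polynomial rates are lost.
3. We construct uniformly valid confidence intervals for $\rho=o(N/\log N)$ and $d=o(N^2)$, assuming that conditional variances are bounded away from zero.
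4. We compute $\rho$ for the standard panel structures. For $p\ge2$ it is of order $Tp$ without restrictions and of order $p$ under stationarity. It is of order $p\sqrt T$ if the first period is exempt from stationarity.

The classical requirement that $N$ exceed the number of controls is thus the unrestricted case of the requirement that $N$ exceed $\rho$.

**1.1. Related literature.** Inference with many dense controls and $d<N$ is treated by Cattaneo et al. (2018). For $d>N$, most work concerns a known or a completely unknown covariance matrix. With a known one, Dicker (2014) and Verzelen and Gassiat (2018) obtained the rate $N^{-1/2}+\sqrt d/N$ for the explained variance, and Chen et al. (2024) gave moment estimators of single coefficients. With an unrestricted one, Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that the explained variance cannot be estimated consistently if $d\ge N^{1+\delta}$. Lu (2026) found the exact minimax exponent for a coefficient when $d/N$ is a constant larger than one. For the unrestricted structure these results are finer than ours.

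For structured covariance matrices, Dicker (2014) and Verzelen and Gassiat (2018, Section 4.1) plug in an estimate of the inverse. To retain the oracle rate, they need this estimate to converge in operator norm at the oracle rate itself. Our condition covers cases in which the covariance matrix cannot be estimated consistently in operator norm. We know of no earlier converse for general linear covariance structures in the sense of Anderson (1973).

Our estimator removes bias by multiplying independent unbiased estimates of the covariance matrix. This idea underlies higher order influence functions (Robins et al., 2008; Liu et al., 2017) and the estimator of Kong and Valiant (2018). Fitting two nuisance regressions on separate samples follows Newey and Robins (2018). The converse uses priors with matching moments, in the tradition of Lepski et al. (1999). Its new ingredients are a prior built from the leading eigenvector of the operator in (3), and an interpolation inequality that takes the place of the usual $\chi^2$ calculation.

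Section 2 contains the notation and assumptions. Section 3 gives the oracle inequality, Section 4 the lower bounds, and Section 5 the confidence bands. Section 6 computes effective dimensions and Section 7 concludes. The proofs are in the appendix.

## 2. SETUP AND NOTATION

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_F$ the corresponding norm. For random $\xi$, put $\|\xi\|_{L^s}=(E\|\xi\|^s)^{1/s}$ and $\|\xi\|_{F,L^s}=(E\|\xi\|_F^s)^{1/s}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the number $\kappa$ below. Finally,

$$r_N=\frac1{\sqrt N}+\frac{\sqrt d}{N}.$$

**2.2. Covariance structures.** Let $V_i=Wv_i$, where $W$ is a known non-singular $d\times d$ matrix. Usually $W=I$. Other choices serve to rescale directions that are known to have large variance. Averaging (1) over time and using (2) gives

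$$\bar y_i=\alpha w_i+V_i'\gamma+e_i,\tag{4}$$

where $\gamma\in\mathbb R^d$ absorbs $\beta$ and the $\phi_t$. Fix $\kappa\ge5$ and a linear space $\mathcal L$ of symmetric $d\times d$ matrices with $I\in\mathcal L$. We assume:

- **A1)** Individuals are independent and identically distributed, all variables have mean zero, (1) and (2) hold, and $E(\epsilon_{i,t}\mid w_i,v_i,c_i)=0$.
- **A2)** $\Sigma=EV_iV_i'$ belongs to $\mathcal L$. The covariance matrix of $(w_i,V_i')'$ has its eigenvalues in $[1/\kappa,\kappa]$.
- **A3)** The $L^8$ norms of $\bar y_i$, of $w_i$ and of $x'V_i$ for unit vectors $x$ are at most $\kappa$. For all $B\in\mathcal L$,
$$\|V_i'BV_i-\operatorname{tr}(B\Sigma)\|_{L^4}\le\kappa\|B\|_F.$$

A1 implies $E(e_i\mid w_i,V_i)=0$. It leaves the serial dependence and heteroskedasticity of the errors free. Intercepts and time effects can be removed by differencing disjoint pairs of individuals, in which case the assumptions refer to the differences.

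Given A2, the conditions on $V_i$ in A3 hold for a suitable $\kappa$ whenever $V_i$ is a linear transformation of independent standardized shocks with bounded eighth moments. The assumptions imply $\alpha^2+\|\gamma\|^2\le\kappa^3$. They do not require any entry of $\gamma$ or $\Sigma^{-1}$ to vanish.

It is useful to define the effective dimension for any space $\mathcal M$ of square matrices that is closed under transposition. Given an orthonormal basis $\{B_k\}$ of $\mathcal M$, let

$$\Phi_{\mathcal M}(A)=\sum_kB_kAB_k',\qquad\rho(\mathcal M)=\sup_{\|A\|_F=1}\|\Phi_{\mathcal M}(A)\|_F.$$

These objects do not depend on the basis. We write $\Phi=\Phi_{\mathcal L}$ and $\rho=\rho(\mathcal L)$, which agrees with (3). Lemma 1 in the appendix gives

$$\frac{\dim\mathcal L}{d}\le\rho\le\sqrt{\dim\mathcal L}.\tag{5}$$

## 3. AN ORACLE INEQUALITY

Let $\Pi_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$ and put $S_i=\Pi_{\mathcal L}(V_iV_i')$. Then $ES_i=\Sigma$. Under stationarity, $S_i$ consists of the sample autocovariances of individual $i$.

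Split the individuals into three folds of size $n=\lfloor N/3\rfloor$. Define step sizes by

$$\frac1{\eta_j}=2\kappa^3(1+\rho)+\frac{(j-\lfloor n/2\rfloor)_+}{4\kappa},\qquad j=0,\dots,n.$$

Steps that are first constant and then decreasing are standard in stochastic approximation; see Stich (2019). To regress a scalar variable $x$ on $V$ within a fold, number its members $1,\dots,n$ and return the last iterate of

$$b_0=0,\qquad b_j=b_{j-1}+\eta_j(x_jV_j-S_jb_{j-1}).\tag{6}$$

Let $\hat\psi$ be the output for $x=w$ on the first fold, and let $\hat\gamma_x$ be the output for $x$ on the second. On the third fold, estimate the partial covariance of $w$ and $x$ by

$$\hat\Gamma(x)=\frac1n\sum_i\big(w_ix_i-w_iV_i'\hat\gamma_x-x_iV_i'\hat\psi+\hat\psi'S_i\hat\gamma_x\big).\tag{7}$$

The estimator $\hat\alpha$ is $\hat\Gamma(\bar y)/\hat\Gamma(w)$ truncated to $[-\kappa^2,\kappa^2]$. It is set to zero if the denominator vanishes.

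**Theorem 1.** *Let A1–A3 hold and $N\ge6$. Then*

$$\|\hat\alpha-\alpha\|_{L^2}\le C\Big(\frac1{\sqrt N}+\frac{\sqrt d}{N}+\exp\Big(-\frac{cN}{1+\rho}\Big)\Big).\tag{8}$$

The first two terms are the error of an oracle who knows $\Sigma$. The third is the cost of knowing only that $\Sigma\in\mathcal L$, and it is at most of order $N^{-1/2}$ when $\rho\le cN/\log N$. By (5), this covers every structure with at most $(cN/\log N)^2$ free parameters.

The vectors $\hat\psi$ and $\hat\gamma_x$ need not be consistent. What matters in (7) is the Frobenius norm of the second moment matrices of their errors. The number $\rho$ measures how much one step of (6) can inflate this norm.

## 4. LOWER BOUNDS AND THE THRESHOLD

Let

$$R_N(\mathcal L)=\inf_{\tilde\alpha}\ \sup\ E|\tilde\alpha-\alpha|.$$

The infimum is over all estimators based on the full panel, and the supremum is over all models satisfying A1–A3. The next theorem is our main result.

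**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every linear space $\mathcal L$ of symmetric matrices containing $I$.*

*(a) $R_N(\mathcal L)\ge c\min(r_N,1)$. This remains true if it is known that $\Sigma=I$.*

*(b) If $N\ge C$, $M\ge C$ and $\rho\ge N(\log N)^M$, then*

$$R_N(\mathcal L)\ge N^{-C/M}(\log N)^{-C}.\tag{9}$$

*The number $M$ may depend on $N$. Both bounds hold already over Gaussian models with homoskedastic, serially independent errors.*

Part (a) is the analogue for $\alpha$ of a bound in Verzelen and Gassiat (2018). Part (b) shows that the role of $\rho$ in (8) is not specific to our estimator. The two theorems together give the following.

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $d\le N^{2-\delta}$. There are $c,C>0$, depending only on $\kappa$ and $\delta$, such that for $N\ge C$ and every $\mathcal L$ containing $I$:*

*(i) if $\rho\le cN/\log N$, then $cr_N\le R_N(\mathcal L)\le Cr_N$;*

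*(ii) if $\rho\ge N(\log N)^C$, then $R_N(\mathcal L)\ge N^cr_N$;*

*(iii) if $\rho\ge N^{1+\delta}$, then $R_N(\mathcal L)\ge(\log N)^{-C}$.*

The idea behind (9) is to confound $w$ and $\bar y$ through a long chain of random directions in the space of controls. The first direction is correlated with $w$, each direction is correlated with the next through a matrix in $\mathcal L$, and the last is correlated with $\bar y$. Reversing the last link reverses the sign of $\alpha$, but it does not change the law of any proper subset of the links. To detect the reversal one must therefore use all links at once. Each link then costs a factor of about $\sqrt{N/\rho}$.

## 5. UNIFORMLY VALID CONFIDENCE BANDS

For inference we add a non-degeneracy condition.

- **A4)** $E(e_i^2\mid w_i,V_i)\ge1/\kappa$ and $\operatorname{Var}(w_i\mid V_i)\ge1/\kappa$ almost surely.

Let $\mathcal P_N$ be the set of models satisfying A1–A4, where $T$, $p$ and $\mathcal L$ may depend on $N$. We studentize as in Ibragimov and Müller (2010). Fix $G\ge2$, form $G$ disjoint groups of $\lfloor N/G\rfloor$ individuals, and compute $\hat\alpha$ in each. Let $\bar\alpha$ and $\hat s^2$ be the sample mean and sample variance of the $G$ estimates. With $t_{G-1,1-q/2}$ the Student quantile, put

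$$\mathcal I_N=\big[\bar\alpha\pm t_{G-1,1-q/2}\,\hat s/\sqrt G\big].$$

**Theorem 3.** *Suppose that $d=o(N^2)$ and $\rho=o(N/\log N)$. There are numbers $\sigma_N(P)\in[cr_N,Cr_N]$ such that $(\hat\alpha-\alpha)/\sigma_N(P)$ converges in distribution to the standard normal, uniformly over $P\in\mathcal P_N$. For fixed $G\ge2$ and $q\in(0,1)$,*

$$\sup_{P\in\mathcal P_N}\big|P(\alpha\in\mathcal I_N)-(1-q)\big|\to0,\qquad\sup_{P\in\mathcal P_N}E\operatorname{diam}(\mathcal I_N)=O(r_N).$$

The proof of Theorem 2(a) shows that the order of the length is optimal for $q<1/2$. It is $N^{-1/2}$ whenever $d=O(N)$, including when least squares is infeasible.

## 6. THE EFFECTIVE NUMBER OF PERIODS

Restrictions on panel covariates usually concern time only. Let $\mathcal T$ be a space of $T\times T$ matrices that contains $I_T$ and is closed under transposition. Let $\mathcal L(\mathcal T)$ consist of the symmetric matrices in $\mathcal T\otimes\mathbb R^{p\times p}$. Then $\Sigma\in\mathcal L(\mathcal T)$ says that the $T\times T$ cross-covariance matrix of each pair of covariates, after any rescaling, lies in $\mathcal T$. We call $\tau=\rho(\mathcal T)$ the *effective number of periods*.

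Covariates often contain individual effects of their own, so that $v_{i,t}=\mu_i+\xi_{i,t}$. The covariance matrix of $v_i$ then has eigenvalues of order $T$. In this case we take

$$W=W_T\otimes I_p,\qquad W_T=I_T-(1-T^{-1/2})\iota\iota',\qquad\iota=T^{-1/2}(1,\dots,1)'.\tag{10}$$

This makes $\Sigma$ well conditioned whenever the joint covariance matrix of $\mu_i$ and the $\xi_{i,t}$ is.

**Theorem 4.** *For every $\mathcal T$ as above, $(p-1)\tau/2\le\rho(\mathcal L(\mathcal T))\le p\tau$. Moreover, $\tau$ obeys the following bounds, where (c) and (e) use the rescaling (10).*

| | Restriction on the covariates | Effective number of periods |
|---|---|---|
| (a) | None | $\tau=T$ |
| (b) | Covariance stationarity | $1\le\tau\le2\pi$ |
| (c) | $v_{i,t}=\mu_i+\xi_{i,t}$, with $\xi$ stationary and uncorrelated with $\mu$ | $1\le\tau\le16$ |
| (d) | Stationarity from period 2 on, with period 1 unrestricted | $\sqrt T\le\tau\le2\pi+\sqrt{2T}$ |
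| (e) | As (c), with $\mu$ freely correlated with $\xi$ | $\sqrt T\le\tau\le16+\sqrt{2T}$ |
| (f) | No correlation beyond lag $m<T$, without stationarity | $m+1\le\tau\le2m+1$ |

To read the table, let $T\asymp N^a$ and $p\asymp N^b$, with $p\ge2$ and $a+b<2$. The threshold lies at

- $a+b=1$ in case (a),
- $b=1$ in cases (b) and (c),
- $a/2+b=1$ in cases (d) and (e).

Below the threshold the minimax rate is $r_N$. Above it there is no polynomial rate.

For example, take $T\asymp N^{0.8}$ and $p\asymp N^{0.7}$, so that the device has about $N^{1.5}$ coefficients. Under stationarity the minimax rate is $N^{-1/4}$. If a single period is exempt from stationarity, no estimator has worst case error below a negative power of $\log N$.

Case (d) also separates Theorem 1 from plug-in arguments. There the first column of $\Sigma$ is a free vector of length $d$, so $\Sigma$ cannot be estimated consistently in operator norm when $d\ge N$. The oracle rate for $\alpha$ is nevertheless attained if $p\sqrt T\le cN/\log N$.

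## 7. CONCLUSION

Under the conditions of Section 2, the Mundlak-Chamberlain device has two dimensions. The number of coefficients $d$ determines the oracle rate, while the effective dimension $\rho$ determines whether that rate can be reached. Our assumptions and the sparsity assumptions of Kock (2016) are not nested. Restrictions on the time dimension help most when $T$ is large.

We have not determined the rate when $\rho$ lies between $N/\log N$ and $N(\log N)^C$, and (9) does not exclude logarithmic rates above the threshold. The estimator uses sample splitting and a known $\kappa$, and we make no claim about efficient constants or finite sample performance.

## 8. APPENDIX

### 8.1. The effective dimension

**Lemma 1.** *Let $\mathcal M\subseteq\mathcal M'$ be non-zero spaces of $d\times d$ matrices, closed under transposition.*

*(i) $\Phi_{\mathcal M}$ is self-adjoint and preserves the order $\preceq$. There is a real $Q\succeq0$ with $\|Q\|_F=1$ and $\Phi_{\mathcal M}(Q)=\rho(\mathcal M)Q$.*

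*(ii) We have $\Phi_{\mathcal M}(I)\preceq dI$ and $\dim\mathcal M/d\le\rho(\mathcal M)\le\sqrt{\dim\mathcal M}$. Also,*
$$\rho(\mathcal M)\le\rho(\mathcal M')\le\rho(\mathcal M)+\sqrt{\dim\mathcal M'-\dim\mathcal M}.$$

*(iii) If a random $Z\in\mathcal M$ satisfies $E\langle Z,B\rangle^2\le\sigma^2\|B\|_F^2$ for all $B\in\mathcal M$, then $EZAZ'\preceq\sigma^2\Phi_{\mathcal M}(A)$ for all $A\succeq0$.*

*Proof.* (i) The transposes $\{B_k'\}$ form another orthonormal basis, which gives self-adjointness. Preservation of order is clear.

The last claim is the Perron-Frobenius theorem for positive maps, which here has a short proof. Over the complex matrices, $\Phi_{\mathcal M}$ has a Hermitian eigenvector $A=A_+-A_-$ with eigenvalue $\pm\rho(\mathcal M)$, where $A_\pm$ are its positive and negative parts. Inner products of positive semidefinite matrices are non-negative. Hence $|A|=A_++A_-$ satisfies $\langle|A|,\Phi_{\mathcal M}(|A|)\rangle\ge\rho(\mathcal M)\|A\|_F^2$, and so it is an eigenvector with eigenvalue $\rho(\mathcal M)$. Let $Q$ be its normalized real part.

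(ii) We have $\langle I,\Phi_{\mathcal M}(I)\rangle=\dim\mathcal M$ and $\|\sum_kB_k\otimes B_k\|_F^2=\dim\mathcal M$, which give the bounds on $\rho(\mathcal M)$. Extending a basis shows that $\Phi_{\mathcal M'}=\Phi_{\mathcal M}+\Phi_{\mathcal M'\ominus\mathcal M}$. Together with (i), this gives the comparison. For the space of all matrices $\Phi(A)=\operatorname{tr}(A)I$, whence $\Phi_{\mathcal M}(I)\preceq dI$.

(iii) It suffices to take $A=yy'$. Then $E(x'Zy)^2\le\sigma^2\|\Pi_{\mathcal M}(xy')\|_F^2=\sigma^2x'\Phi_{\mathcal M}(yy')x$. ∎

### 8.2. The oracle inequality

For a random vector $\xi$, write $[\xi]=\|E\xi\xi'\|_F$. By A3 and Lemma 1(iii),

$$E(S_i-\Sigma)A(S_i-\Sigma)\preceq\kappa^2\Phi(A)\qquad\text{for }A\succeq0.\tag{11}$$

Put $t=\eta_j/(4\kappa)$. Then $\eta_{j-1}\le\eta_j/(1-t)$ and $1-4t\le(1-2t)(1-t)^2$. It follows that

$$(1-\eta_j/\kappa)\,\eta_{j-1}^s\le\big(1-\eta_j/(2\kappa)\big)\,\eta_j^s,\qquad s=1,2.\tag{12}$$

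Furthermore, $\eta_n\le8\kappa/n$ and $\prod_{j=1}^n(1-\eta_j/\kappa)\le\omega:=\exp(-cN/(1+\rho))$.

**Lemma 2.** *Let $\Delta_j=(I-\eta_jS_j)\Delta_{j-1}+\eta_j\xi_j$, with $\Delta_0$ non-random. Suppose that the $\xi_j$ are martingale differences for the filtration generated by the individuals of the fold, and that $[\xi_j]\le b\eta_j^{s-1}$ for some $s\in\{1,2\}$. Then*

$$[\Delta_j]\le\|\Delta_0\|^2\prod_{i=1}^j(1-\eta_i/\kappa)+4\kappa b\,\eta_j^s.$$

*The same holds if $S_j$ is replaced by $\Sigma$.*

*Proof.* Write $\Delta_j$ as the sum of $(I-\eta_j\Sigma)\Delta_{j-1}$ and $\eta_j\{\xi_j-(S_j-\Sigma)\Delta_{j-1}\}$. The second part has conditional mean zero. With $M_j=E\Delta_j\Delta_j'$, (11) gives

$$M_j\preceq(I-\eta_j\Sigma)M_{j-1}(I-\eta_j\Sigma)+2\eta_j^2\kappa^2\Phi(M_{j-1})+2\eta_j^2E\xi_j\xi_j'.$$

The Frobenius norm is monotone on positive semidefinite matrices. Since $\eta_j\le\eta_0$, we have $(1-\eta_j/\kappa)^2+2\eta_j^2\kappa^2\rho\le1-\eta_j/\kappa$. Therefore

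$$[\Delta_j]\le(1-\eta_j/\kappa)[\Delta_{j-1}]+2b\eta_j^{s+1}.$$

Induction and (12) complete the proof. If $S_j$ is replaced by $\Sigma$, the term containing $\Phi$ is absent. ∎

*Proof of Theorem 1.* If $\rho>N$, the bound follows from the truncation. Assume therefore that $\rho\le N$.

Put $u=\bar y-\alpha w$. Since $\hat\Gamma(x)$ is linear in $x$, we have $\hat\Gamma(\bar y)-\alpha\hat\Gamma(w)=\hat\Gamma(u)$. For $x\in\{u,w\}$, let $\gamma_x=\Sigma^{-1}EV_ix_i$ and $\psi=\gamma_w$. Both have norm at most $C$. Define

$$f_i=w_iV_i-S_i\psi,\qquad\tilde f_i=x_iV_i-S_i\gamma_x,\qquad\zeta_i=w_ix_i-w_iV_i'\gamma_x-x_iV_i'\psi+\psi'S_i\gamma_x.$$

The vectors $f_i$ and $\tilde f_i$ have mean zero. For all vectors $h$ and $k$, we have $h'S_ik=V_i'\Pi_{\mathcal L}(hk')V_i$. Hence A3 gives

$$\|h'f_i\|_{L^4}+\|h'\tilde f_i\|_{L^4}\le C\|h\|,\qquad\|\zeta_i\|_{L^4}\le C.\tag{13}$$

In particular, $[f_i]$ and $[\tilde f_i]$ are at most $C\sqrt d$.

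The errors $\Delta=\hat\psi-\psi$ and $\tilde\Delta=\hat\gamma_x-\gamma_x$ are the last iterates of the recursion in Lemma 2, with $\xi_j=f_j$ and $\xi_j=\tilde f_j$ respectively. Taking $s=1$ yields

$$[\Delta]+[\tilde\Delta]\le C(\omega+\sqrt d/N).\tag{14}$$

Let bars denote averages over the third fold. Expanding (7),

$$\hat\Gamma(x)=\bar\zeta-\bar f'\tilde\Delta-\bar{\tilde f}'\Delta+\Delta'\Sigma\tilde\Delta+\Delta'(\bar S-\Sigma)\tilde\Delta.\tag{15}$$

We use the independence of the folds, (11), (13) and $E\|\xi\|^2\le\sqrt d\,[\xi]$ to obtain

$$E(\bar f'\tilde\Delta)^2\le\frac{C\sqrt d}{n}[\tilde\Delta],\quad E(\Delta'\Sigma\tilde\Delta)^2\le\kappa^2[\Delta][\tilde\Delta],\quad E\big(\Delta'(\bar S-\Sigma)\tilde\Delta\big)^2\le\frac{\kappa^2\rho}{n}[\Delta][\tilde\Delta].\tag{16}$$

The term $\bar{\tilde f}'\Delta$ is bounded like the first. Thus $\|\hat\Gamma(x)-E\zeta_i\|_{L^2}\le C(r_N+\omega)$.

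For $x=u$, (4) gives $\gamma_u=\gamma$ and $E\zeta_i=0$. For $x=w$, we have $E\zeta_i=\Gamma_w:=E(w_i-V_i'\psi)^2\ge1/\kappa$. On the event $\hat\Gamma(w)\ge\Gamma_w/2$, it follows that $|\hat\alpha-\alpha|\le2\kappa|\hat\Gamma(u)|$. The complementary event has probability at most $C(r_N+\omega)^2$ by Chebyshev's inequality, and on it $|\hat\alpha-\alpha|\le2\kappa^2$. ∎

### 8.3. The lower bounds

All constants in this subsection are absolute.

Let $P_H$ be the law of $N$ independent vectors $(w_i,\bar y_i,V_i')'\sim N(0,I+H)$, where $H$ is symmetric of order $d+2$. Suppose that $\|H\|\le1/2$ and that the lower right $d\times d$ block of $H$ lies in $\mathcal L$. Then $P_H$ arises from a panel satisfying A1–A4 with $\kappa=5$, as follows.

Let $(\alpha,\gamma)$ be the regression coefficients of $\bar y$ on $(w,V)$ and let $\sigma^2\ge1/2$ be the residual variance. Take $\beta=0$ and independent errors $\epsilon_{i,t}\sim N(0,1/4)$. Let $c_i$ equal $V_i'\gamma$ plus an independent $N(0,\sigma^2-1/(4T))$ variable. The deviations $y_{i,t}-\bar y_i$ are independent of $(w_i,\bar y_i,V_i)$, and their law does not depend on $H$. By Jensen's inequality we may therefore restrict attention to estimators that do not use them.

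Let $L_H=dP_H/dP_0$. For $\|H\|,\|\tilde H\|\le1/2$, a Gaussian integral gives

$$E_0L_HL_{\tilde H}=\det(I-H\tilde H)^{-N/2}.\tag{17}$$

*Proof of Theorem 2(a).* Under $P_0$ we have $\alpha=0$. We compare it with two alternatives, both having $\Sigma=I$.

In the first, the only non-zero entries of $H$ are $\operatorname{Cov}(w,\bar y)=c/\sqrt N$. Then $\alpha=c/\sqrt N$ and $E_0L_H^2=(1-c^2/N)^{-N}$.

In the second, the only non-zero entries are $\operatorname{Cov}(V,w)=\operatorname{Cov}(V,\bar y)=\sqrt{s/d}\,\varsigma$. Here $\varsigma$ is uniform on $\{-1,1\}^d$ and $s=c\min(1,\sqrt d/N)$ with $c\le1/8$. Then $\alpha=-s/(1-s)$. By (17), the likelihood ratio of the mixture has second moment

$$E(1-2s\,\varsigma'\tilde\varsigma/d)^{-N}\le E\exp\big(4c\,|\varsigma'\tilde\varsigma|/\sqrt d\big),$$

where $\tilde\varsigma$ is an independent copy of $\varsigma$.

Both second moments tend to one as $c\to0$, uniformly in $N$ and $d$. Hence both alternatives can be made arbitrarily close to $P_0$ in total variation, and Le Cam's two-point argument gives the bound. An interval with coverage $1-q>1/2$ must contain both $0$ and the alternative value with $P_0$-probability bounded away from zero. This proves the remark after Theorem 3. ∎

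For part (b) we need four lemmas. The first is a Bhattacharyya-type bound, which says that the mean of a bounded statistic is smooth with constants free of the dimension. Derivatives are taken in the space of symmetric matrices.

**Lemma 3.** *Let $m(H)=E_H\tilde\alpha$, where $|\tilde\alpha|\le1$. For $\|H\|\le1/2$ and $k\ge0$,*
$$\|D^km(H)\|_F\le k!\,(2\sqrt N)^k.$$

*Proof.* First take $H=0$. Let $Z_k$ be the $k$th derivative of $H\mapsto L_H$ at zero, so that $D^km(0)=E_0\tilde\alpha Z_k$. The right side of (17) equals $\exp\{\frac N2\sum_{j\ge1}\operatorname{tr}(H\tilde H)^j/j\}$. Comparing the terms of degree $k$ in each argument gives

$$E_0\langle Z_k,H^{\otimes k}\rangle\langle Z_k,\tilde H^{\otimes k}\rangle=k!\sum_\sigma\ \prod_{\text{cycles }o\text{ of }\sigma}\frac N2\operatorname{tr}(H\tilde H)^{|o|},$$

where $\sigma$ runs over the permutations of $k$ elements.

In each product of traces, every index is shared by one factor $H$ and one factor $\tilde H$. The product therefore equals $\langle H^{\otimes k},O_\sigma\tilde H^{\otimes k}\rangle$, where $O_\sigma$ permutes the $2k$ indices and so is an isometry. The tensors $H^{\otimes k}$ span the symmetric $k$-tensors. By bilinearity, $E_0\langle Z_k,U\rangle^2\le(k!)^2N^k\|U\|_F^2$ for every symmetric $U$. The Cauchy-Schwarz inequality now gives $\|D^km(0)\|_F\le k!N^{k/2}$.

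For general $H$, multiply the observations by $(I+H)^{-1/2}$. This transforms a perturbation $B$ into $(I+H)^{-1/2}B(I+H)^{-1/2}$, and that linear map has norm at most $2$. ∎

The second lemma converts matching moments into a bound for smooth functions. It iterates Gaussian integration by parts, much as in the cumulant formulas of Nourdin and Peccati (2010).

**Lemma 4.** *Let $g$ and $\tilde g$ be independent standard Gaussian vectors. Let $H_\theta=A_\theta(g)\tilde g$, where the linear map $A_\theta(g)$ is affine in $g$ and smooth in $\theta\in\mathbb R$. Put*

$$\Omega_\theta(g)=A_\theta(g)A_\theta(g)',\qquad\Lambda_\theta=\Big\|\sup_{\|u\|=1}\|\partial_u\Omega_\theta(g)\|_F\Big\|_{L^4},$$

*where $\partial_u$ is the derivative in $g$ in the direction $u$. Let $K$ be even, and suppose that the moments of $H_\theta$ of order at most $K$ do not depend on $\theta$. Then, for every $f\in C^{K+2}$ whose derivatives grow at most polynomially,*

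$$|\partial_\theta Ef(H_\theta)|\le\|D^{K+2}f(H_\theta)\|_{F,L^2}\,\|\partial_\theta\Omega_\theta\|_{F,L^2}\,\Lambda_\theta^{K/2}.$$

*Proof.* Let $f_k(g)=E[D^{2k}f(H_\theta)\mid g]$. Let $\partial$ denote differentiation in $\theta$ or in a coordinate of $g$. For $k\le K/2$, integration by parts in $\tilde g$ shows that $\partial f_k$ is the contraction of $f_{k+1}$ with $\frac12\partial\Omega_\theta$. In particular, $\partial_\theta Ef(H_\theta)=E\langle f_1,U_1\rangle$, where $U_1=\frac12\partial_\theta\Omega_\theta$.

Let $U$ be a tensor-valued polynomial of degree at most two in $g$, with Hermite decomposition $U=EU+U^{(1)}+U^{(2)}$. Put $U^\flat=U^{(1)}+\frac12U^{(2)}$. Integration by parts in $g$ gives

$$E\langle f_k,U-EU\rangle=E\sum_i\langle\partial_if_k,\partial_iU^\flat\rangle.$$

Define recursively

$$U_{k+1}=\tfrac12\sum_i\partial_iU_k^\flat\otimes\partial_i\Omega_\theta.$$

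Both factors are affine in $g$, so every $U_k$ has degree at most two. Moreover, $E\langle f_k,U_k\rangle=\langle Ef_k,EU_k\rangle+E\langle f_{k+1},U_{k+1}\rangle$. Hence

$$\partial_\theta Ef(H_\theta)=\sum_{k=1}^{K/2}\langle Ef_k,EU_k\rangle+E\langle f_{K/2+1},U_{K/2+1}\rangle.\tag{18}$$

We claim that $EU_k$ is orthogonal to all symmetric tensors for $k\le K/2$. Assume this for smaller indices, and apply (18) to a homogeneous polynomial $f$ of degree $2k$. The left side vanishes by hypothesis. The right side reduces to $\langle D^{2k}f,EU_k\rangle$, and $D^{2k}f$ is an arbitrary symmetric tensor. This proves the claim. The sum in (18) therefore vanishes for every $f$.

It remains to bound the last term. Pointwise,

$$\|U_{k+1}\|_F\le\tfrac12\|\nabla U_k^\flat\|_F\sup_{\|u\|=1}\|\partial_u\Omega_\theta\|_F.$$

The entries of $\nabla U_k^\flat$ are Gaussian, so

$$\|\nabla U_k^\flat\|_{F,L^4}\le3^{1/4}\|\nabla U_k^\flat\|_{F,L^2}\le3^{1/4}\|U_k\|_{F,L^2}.$$

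Hölder's inequality gives $\|U_{k+1}\|_{F,L^2}\le\Lambda_\theta\|U_k\|_{F,L^2}$. The Cauchy-Schwarz and Jensen inequalities applied to (18) finish the proof. ∎

The third lemma finds two subspaces between which $\mathcal L$ allows many correlations. Let $J=\lfloor\log_2(4\sqrt d)\rfloor+1$ and $\delta_0=1/(8J^2)$.

**Lemma 5.** *There are orthogonal projections $P_1,P_2$ of ranks $d_1,d_2$ and numbers $\lambda_1,\lambda_2\in(0,1]$ such that*

$$\lambda_1^2d_1\le1,\qquad\delta_0^2\le\lambda_2^2d_2\le1,\qquad\langle P_1,\Phi(P_2)\rangle\ge\frac{\delta_0\rho}{\lambda_1\lambda_2}.\tag{19}$$

*Moreover, $\nu_1=\|P_1\Phi(P_2)P_1\|$ and $\nu_2=\|P_2\Phi(P_1)P_2\|$ satisfy*

$$\nu_1,\nu_2\le d,\qquad\nu_1\nu_2\le4\rho^2,\qquad\nu_1\lambda_2^2\le2/\delta_0.\tag{20}$$

*Proof.* Take $Q$ from Lemma 1(i). Obtain $\tilde Q$ by setting to zero the eigenvalues of $Q$ below $1/(4\sqrt d)$. Then $\|Q-\tilde Q\|_F\le1/4$, so $\langle\tilde Q,\Phi(\tilde Q)\rangle\ge\rho/2$.

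The remaining eigenvalues lie in $J$ disjoint intervals $[\lambda,2\lambda)$. With $P_\lambda$ the corresponding spectral projections, $\tilde Q\preceq2\sum_\lambda\lambda P_\lambda$. Hence some pair of intervals, possibly equal, satisfies the last inequality in (19). Since $\|Q\|_F=1$, we have $\lambda_j^2d_j\le1$. Also,

$$\langle P_1,\Phi(P_2)\rangle\le\rho\sqrt{d_1d_2}\le\rho\sqrt{d_2}/\lambda_1,$$

which gives $\lambda_2\sqrt{d_2}\ge\delta_0$.

From $\lambda_2P_2\preceq Q$ we get $\Phi(P_2)\preceq\rho Q/\lambda_2$, and so $\nu_1\le2\rho\lambda_1/\lambda_2$. Likewise $\nu_2\le2\rho\lambda_2/\lambda_1$. Both are at most $\|\Phi(I)\|\le d$. Finally, Bessel's inequality gives

$$\langle P_1,\Phi(P_2)\rangle=\sum_k\|P_1B_kP_2\|_F^2\le d_1d_2\le(\lambda_1\lambda_2)^{-2}.$$

Thus $\rho\lambda_1\lambda_2\le1/\delta_0$, which yields the last bound in (20). ∎

From now on $\ell=\log N$ and $N$ exceeds an absolute constant, so that constants can be absorbed into powers of $\ell$.

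We use Theorem 1.5 of Tropp (2012). Let $F_j$ be fixed $m_1\times m_2$ matrices, let $g_j$ be independent standard Gaussians, and put $v=\max(\|\sum F_jF_j'\|,\|\sum F_j'F_j\|)$. Then $P(\|\sum g_jF_j\|\ge t)\le(m_1+m_2)e^{-t^2/(2v)}$. Consequently, for $m_1,m_2\le N^4$,

$$\Big\|\sum_jg_jF_j\Big\|_{L^s}\le\ell^C\sqrt v,\qquad1\le s\le\ell^3.\tag{21}$$

Define the bilinear map

$$X(x,y)=\frac1\rho\sum_k(x'P_1B_kP_2y)\,B_k\in\mathcal L.$$

Let $\mathsf G(x)$ be the matrix with rows $x'P_1B_kP_2$. It represents the map $y\mapsto\rho X(x,y)$.

**Lemma 6.** *Let $d\le N^2$ and $\rho\ge N$. Let $x$ and $y$ be independent standard Gaussian vectors in $\mathbb R^d$. Then:*

*(i) $EX(x,y)^2\preceq(d/\rho^2)I$;*

*(ii) $\|X(x,y)\|_{L^s}\le\ell^C$ for $1\le s\le\ell^3$;*

*(iii) $\|\mathsf G(u)\|_F\le\sqrt{\nu_1}\|u\|$ for all $u$, and $\|\mathsf G(x)\|_{L^4}\le\ell^C(1+\sqrt{\nu_2})$.*

*Proof.* (i) For $B\in\mathcal L$ we have $E\langle\rho X,B\rangle^2=\|P_1BP_2\|_F^2\le\|B\|_F^2$. Now apply Lemma 1(iii) with $A=I$, followed by Lemma 1(ii).

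(ii) We apply (21) twice, a standard way of bounding a matrix-valued Gaussian chaos. Let $F=\sum_k(P_1B_kP_2)\otimes B_k$, so that $\|F\|\le\rho$. Its $d\times d$ blocks $F_{ab}$ are symmetric, and $\rho X=\sum_{a,b}x_ay_bF_{ab}$. Let $F_a$ be the $a$th block row of $F$ and put $Y=\sum_ax_aF_a$.

Given $x$, the matrix $\rho X$ is a Gaussian series in $y$ with $v=\|Y\|^2$. The matrix $Y$ is itself a Gaussian series, with

$$\sum_aF_a'F_a=F'F\preceq\rho^2I,\qquad\sum_aF_aF_a'=E(\rho X)^2\preceq dI\preceq\rho^2I.$$

Thus $\|\rho X\|_{L^s}\le\ell^C\|Y\|_{L^s}\le\ell^C\rho$.

(iii) The first bound follows from $\|\mathsf G(u)\|_F^2=u'P_1\Phi(P_2)P_1u$. For the second, note that $E\mathsf G(x)'\mathsf G(x)=P_2\Phi(P_1)P_2$. The calculation in (i) gives $E\mathsf G(x)\mathsf G(x)'\preceq I$. Now apply (21). ∎

*Proof of Theorem 2(b).* Let $K$ be the smallest positive even integer with $\ell^{MK/4}\ge N$. Then

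$$K\le2+\frac{4\ell}{M\log\ell}\le\ell,$$

so it suffices to prove $R_N(\mathcal L)\ge\ell^{-CK}$. By part (a) we may assume

$$\sqrt d/N\le\ell^{-C_1K},\tag{22}$$

where the constant $C_1$ is chosen in Step 3. In particular $d\le N^2$.

*Step 1: the priors.* Let $z_0,\dots,z_K$ be independent $d\times2$ standard Gaussian matrices, with columns $z_j^1$ and $z_j^2$. For $j=1,\dots,K$, let $j_o$ be the odd and $j_e$ the even element of $\{j-1,j\}$. Define $K+2$ *links* by

$$a=\lambda_2P_2z_0^1,\qquad X_j=X(z_{j_o}^1,z_{j_e}^1)+X(z_{j_o}^2,z_{j_e}^2),\qquad b_\theta=\lambda_2P_2(z_K^1\cos\theta+z_K^2\sin\theta).$$

With $\mathbf X=\sum_jX_j$ and a scale $t\in[0,1]$, put

$$H_\theta=t\begin{pmatrix}0&0&a'\\0&0&b_\theta'\\a&b_\theta&\mathbf X\end{pmatrix}.$$

The joint law of any $K+1$ of the links does not depend on $\theta$. This is clear if $b_\theta$ is omitted. If $X_i$ is omitted, multiply $z_i,\dots,z_K$ on the right by a common rotation of the plane. This preserves the law of $(z_0,\dots,z_K)$. It leaves $a$ and all $X_j$ with $j\ne i$ unchanged, and it shifts $\theta$. If $a$ is omitted, rotate all the $z_j$. It follows that the moments of $H_\theta$ of order at most $K+1$ do not depend on $\theta$.

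Let

$$R_*=\max\Big(\lambda_2\|P_2z_0\|_F,\ \lambda_2\|P_2z_K\|_F,\ \sum_j\|X_j\|\Big).$$

By (19) and Lemma 6(ii), $\|R_*\|_{L^s}\le\ell^C$ for $s\le\ell^3$. Markov's inequality then provides $R=\ell^C$ such that the event $\mathcal E=\{R_*\le R\}$ satisfies $P(\mathcal E^c)\le e^{-\ell^3}$.

We restrict the scale to $0\le t\le1/(16R)$. On $\mathcal E$ we then have $\|H_\theta\|<1/4$, so $P_{H_\theta}$ is an admissible model. Its coefficient is

$$\alpha_\theta(t)=-\frac{t^2a'(I+t\mathbf X)^{-1}b_\theta}{1-t^2a'(I+t\mathbf X)^{-1}a}.\tag{23}$$

For complex $t$ with $|t|\le1/(2R_*)$, this expression is analytic and has modulus at most one. Hence

$$h(t)=E\big[\alpha_0(t)1_{\mathcal E}\big]$$

is analytic and bounded by one on $|t|\le1/(2R)$. Note also that $\alpha_\pi=-\alpha_0$.

*Step 2: no estimator separates $\theta=0$ from $\theta=\pi$.* Let $\mathcal R$ be the maximal risk of an estimator. Truncate the estimator to $[-1,1]$, which does not increase its risk at the models (23). Let $m$ be the mean function of the truncated estimator, as in Lemma 3.

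To extend $m$ to all symmetric matrices we use a cutoff $\chi$. Convolve the indicator of $\{\|H\|\le3/8\}$ a total of $K+3$ times with the uniform density on a centered cube, in orthonormal coordinates, of half-width $\varepsilon=1/(8(K+3)(d+2))$. The total displacement has Frobenius norm at most $1/8$. Hence $\chi=1$ for $\|H\|\le1/4$ and $\chi=0$ for $\|H\|>1/2$.

Placing each derivative on a different factor of the convolution shows that $\chi\in C^{K+2}$, with partial derivatives of order $k$ bounded by $\varepsilon^{-k}$. By Lemma 3 and the product rule, $f=\chi m$ satisfies $\|D^{K+2}f\|_F\le N^{CK}$ everywhere. On $\mathcal E$ we have $f=m$ in a neighborhood of $H_\theta$. Since $K\le\ell$,

$$\|D^{K+2}f(H_\theta)\|_{F,L^2}\le(K+2)!\,(2\sqrt N)^{K+2}+N^{CK}e^{-\ell^3/2}\le\ell^{CK}N^{K/2+1}.\tag{24}$$

Let $g$ collect the $z_j$ with $j$ odd, and let $\tilde g$ collect those with $j$ even. Since $K$ is even, $H_\theta=A_\theta(g)\tilde g$ with $A_\theta(g)=A_\theta^0+A^1(g)$. Here $A_\theta^0$ produces $a$ and $b_\theta$, while $A^1$ is linear in $g$ and produces $\mathbf X$. We have $\|A_\theta^0\|\le2\lambda_2$ and $\|\partial_\theta A_\theta^0\|_F\le2\lambda_2\sqrt{d_2}\le2$.

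The map $A^1$ is a sum of $2K$ terms of the form $t\mathsf G(\cdot)/\rho$. Lemma 6(iii) therefore gives

$$\sup_{\|u\|=1}\|A^1(u)\|_F\le\frac{2K\sqrt{\nu_1}}\rho,\qquad\|A_\theta(g)\|_{L^4}\le\ell^C\Big(\lambda_2+\frac{1+\sqrt{\nu_2}}\rho\Big).$$

Now use $\|\partial\Omega_\theta\|_F\le2\|\partial A_\theta\|_F\|A_\theta\|$, together with (20), $\sqrt d\le\rho$ and $1/\delta_0\le\ell^C$. This yields $\|\partial_\theta\Omega_\theta\|_{F,L^2}\le\ell^C$ and

$$\Lambda_\theta\le\frac{\ell^C}\rho\Big(\sqrt{\nu_1}\,\lambda_2+\frac{\sqrt{\nu_1}+\sqrt{\nu_1\nu_2}}\rho\Big)\le\frac{\ell^C}\rho.$$

By Lemma 4, (24) and the choice of $K$,

$$|Ef(H_0)-Ef(H_\pi)|\le\ell^{CK}N(N/\rho)^{K/2}\le\ell^{(C-M/4)K}.$$

On $\mathcal E$ we have $|f(H_\theta)-\alpha_\theta(t)|\le\mathcal R$, and $|f|\le1$ everywhere. Since $\alpha_\pi=-\alpha_0$, we conclude that

$$\sup_{0\le t\le1/(16R)}|h(t)|\le\mathcal R+e^{-\ell^3}+\ell^{(C-M/4)K}.\tag{25}$$

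*Step 3: one Taylor coefficient of $h$ is large.* Let $\alpha^{[K+2]}$ be the coefficient of $t^{K+2}$ in (23) at $\theta=0$. It is a sum of products of $K+2$ links, each of them linear in $b_0$.

Consider a product that omits some link. By Step 1, its mean is unchanged when $b_0$ is replaced by $b_\pi=-b_0$, so the mean is zero. The remaining products contain each link exactly once. In particular they contain $a$ once, so they come from the numerator of (23) alone. Hence

$$E\alpha^{[K+2]}=-\sum_\sigma E\,a'X_{\sigma(1)}\cdots X_{\sigma(K)}b_0,\tag{26}$$

where $\sigma$ runs over the permutations of $\{1,\dots,K\}$.

First take the identity permutation. Each $z_j$ occurs in exactly two links, and $a$ involves only a first column. So only the term that uses first columns throughout has non-zero mean. This mean is

$$\frac{\lambda_2^2}{\rho^K}\sum_{k_1,\dots,k_K}\operatorname{tr}\big(P_2B_{k_1}P_1B_{k_2}\cdots P_1B_{k_K}P_2\,B_{k_K}\cdots B_{k_1}\big)=\frac{\lambda_2^2}{\rho^K}\big\langle P_2,(\Psi^*\Psi)^{K/2}P_2\big\rangle.$$

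Here $\Psi(A)=P_1\Phi(P_2A)$, and $\Psi^*(A)=P_2\Phi(P_1A)$ is its adjoint. By (19),

$$\frac{\|\Psi(P_2)\|_F}{\|P_2\|_F}\ge\frac{\langle P_1,\Phi(P_2)\rangle}{\sqrt{d_1d_2}}\ge\delta_0\rho.$$

Jensen's inequality for the spectral measure of $\Psi^*\Psi$ shows that the mean is at least

$$\lambda_2^2d_2\,\delta_0^K\ge\delta_0^{K+2}\ge\ell^{-CK}.$$

For any other permutation, let $i$ be the first position with $\sigma(i)\ne i$, and put $j=\sigma(i)>i$. The vector $\xi=X_{i-1}\cdots X_1a$ depends only on $z_0,\dots,z_{i-1}$, so it is independent of $X_j$. Lemma 6(i) gives $E\|X_j\xi\|^2\le2(d/\rho^2)E\|\xi\|^2$. We bound all other links by $R_*$ and use the Cauchy-Schwarz inequality. The total contribution of these permutations to (26) is then at most

$$K!\,\ell^{CK}\sqrt d/\rho\le\ell^{CK}\sqrt d/N.$$

For $C_1$ large enough in (22), this is at most half of the contribution of the identity.

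Finally, Cauchy's estimate gives $|\alpha^{[K+2]}|\le(2R_*)^{K+2}$. Inserting $1_{\mathcal E}$ therefore changes the mean by at most $\ell^{CK}e^{-\ell^3/2}$, which is negligible because $K\le\ell$. Thus the coefficient of $t^{K+2}$ in $h$ has modulus at least $\ell^{-CK}$.

*Step 4: conclusion.* Step 3 and Cauchy's estimate give

$$\sup_{|t|=1/(4R)}|h(t)|\ge\ell^{-CK}.$$

We now use the two-constants theorem (Ransford, 1995, Theorem 4.3.7), which also appears in Lu (2026). It implies that there is an absolute $\omega_0>0$ such that every function $\varphi$ that is analytic and bounded by one on the unit disc satisfies

$$\sup_{|z|=1/2}|\varphi(z)|\le\Big(\sup_{0\le z\le1/8}|\varphi(z)|\Big)^{\omega_0}.$$

Taking $\varphi(z)=h(z/(2R))$ shows that the left side of (25) is at least $\ell^{-C_2K}$, where $C_2$ does not depend on $M$. When $M$ and $N$ exceed a suitable absolute constant, (25) yields $\mathcal R\ge\frac12\ell^{-C_2K}$. ∎

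*Proof of Corollary 1.* Part (i) follows from Theorems 1 and 2(a). For (ii), note that $r_N\le2N^{-\delta/2}$, and choose $M$ in (9) so that $C/M\le\delta/4$. For (iii), take $M=\delta\log N/\log\log N$. ∎

### 8.4. Uniform inference

*Proof of Theorem 3.* It suffices to argue along an arbitrary sequence of models in $\mathcal P_N$. We use the notation of Section 8.2 with $x=u$. Since $\rho=o(N/\log N)$, the quantity $\omega$ is eventually smaller than any power of $1/N$.

*Step 1: linearization.* Define $\Delta_0^0=0$ and $\Delta_j^0=(I-\eta_j\Sigma)\Delta_{j-1}^0+\eta_jf_j$. Lemma 2 gives $[\Delta_j^0]\le C\sqrt d\,\eta_j$.

The difference $\Delta_j-\Delta_j^0$ obeys the recursion of Lemma 2 with $\xi_j=-(S_j-\Sigma)\Delta_{j-1}^0$. By (11), $[\xi_j]\le C\rho\sqrt d\,\eta_j$. Write $\Delta^0=\Delta_n^0$. The case $s=2$ of the lemma gives

$$[\Delta-\Delta^0]\le C\big(\omega+\rho\sqrt d/N^2\big)=o(\sqrt d/N).$$

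Define $\tilde\Delta^0$ in the same way on the second fold. The bounds (16) hold for any vectors computed from the first and second folds, and so they apply to these differences. Hence (15) gives $\|\hat\Gamma(u)-\Xi\|_{L^2}=o(r_N)$, where

$$\Xi=\bar\zeta-\bar f'\tilde\Delta^0-\bar{\tilde f}'\Delta^0+\Delta^{0\prime}\Sigma\tilde\Delta^0.$$

*Step 2: the variance.* We have $\Delta^0=\sum_jA_jf_j$ with $A_j=\eta_j\prod_{i>j}(I-\eta_i\Sigma)$. By (12), $\|A_j\|\le\eta_n\le C/n$ for all $j$. For $j\ge3n/4$ we have $c/n\le\eta_j\le C/n$, so $A_j\succeq(c/n)I$ for large $n$.

Conditioning on $V_i$ and using A4 gives $Ef_if_i'\succeq\kappa^{-2}I$ and $E\tilde f_i\tilde f_i'\succeq\kappa^{-2}I$. The covariance matrices of $\Delta^0$ and $\tilde\Delta^0$ therefore lie between $(c/n)I$ and $(C/n)I$. Next, $\zeta_i$ equals $(w_i-V_i'\psi)e_i$ plus a function of $V_i$, so $\operatorname{Var}\zeta_i\ge\kappa^{-2}$.

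The four terms of $\Xi$ are uncorrelated. The first has variance of order $1/n$ and the last has variance of order $d/n^2$. The other two have variance at most $Cd/n^2$. Thus $\sigma^2=\operatorname{Var}\Xi$ lies between $cr_N^2$ and $Cr_N^2$.

*Step 3: normality.* The statistic $\Xi$ is affine in each of $3n$ independent centered vectors. These are the $f_i$ of the first fold, the $\tilde f_i$ of the second, and the triples $(\zeta_i,f_i,\tilde f_i)$ of the third. Following Lindeberg's method, replace them one at a time by Gaussian vectors with the same covariances.

At every stage, (13) and Rosenthal's inequality show that each coordinate of $\bar f$, $\bar{\tilde f}$, $\Delta^0$ and $\tilde\Delta^0$ has $L^4$ norm at most $C/\sqrt n$. The coefficient of the vector being replaced is independent of that vector, and its $L^4$ norm is at most

$$\frac Cn\Big(1+\sqrt{d/n}\Big)\le\frac{Cr_N}{\sqrt n}.$$

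Let $\varphi$ have three bounded derivatives. By (13) and Taylor's theorem, each replacement changes $E\varphi(\Xi/\sigma)$ by $O(n^{-3/2})$. The total change therefore tends to zero.

After all replacements, $\Xi$ has the form $b'Z+Z'BZ-\operatorname{tr}B$, with $Z$ standard Gaussian and $\|B\|\le C/n$. Its cumulant of order $k\ge3$ is bounded in modulus by $C_k\|B\|^{k-2}\sigma^2$. Since $\|B\|/\sigma\to0$, it follows that $\Xi/\sigma$ is asymptotically standard normal.

*Step 4: the interval.* Since $r_N\to0$, we have $\hat\Gamma(w)-\Gamma_w\to0$ in probability. As $|\alpha|\le\kappa^{3/2}<\kappa^2$, the truncation is inactive with probability tending to one. The first claim follows with $\sigma_N(P)=\sigma/\Gamma_w$.

The $G$ group estimates are independent and identically distributed. After centering and a common scaling they are asymptotically standard normal, so their $t$-statistic converges to Student's law with $G-1$ degrees of freedom. Theorem 1 gives $E\hat s=O(r_N)$. ∎

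### 8.5. Panel structures

*Proof of Theorem 4.* The effective dimension is multiplicative under tensor products, and $\rho(\mathbb R^{p\times p})=p$. Lemma 1(ii) therefore gives $\rho(\mathcal L(\mathcal T))\le p\tau$.

For the lower bound, choose an orthonormal basis $\{C_k\}$ of $\mathcal T$ with $C_k'=\pm C_k$, and let $Q$ be the eigenvector of Lemma 1(i) for $\mathcal T$. If $Z$ is standard Gaussian in $\mathcal T\otimes\mathbb R^{p\times p}$, then $(Z+Z')/2$ is standard Gaussian in $\mathcal L(\mathcal T)$. Hence, for $A=Q\otimes I_p$,

$$\Phi(A)=\tfrac12EZAZ'+\tfrac12EZAZ=\tfrac12p\tau A+\tfrac12\sum_kC_kQC_k\otimes I_p\succeq\tfrac12(p-1)\tau A.$$

We turn to the table. Case (a) was noted above.

(b) Let $\mathcal T_0$ be the space of Toeplitz matrices. Lemma 1(ii) gives $\tau\ge(2T-1)/T\ge1$. Using the normalized diagonals as a basis,

$$\Phi_{\mathcal T_0}(A)_{s,t}=\sum_h\frac{A_{s+h,t+h}}{T-|h|},$$

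where entries outside the matrix count as zero. On each diagonal of $A$, this map acts as a principal submatrix of $\big(1/(T-|s-t|)\big)_{s,t\le T}$. After reversing the order of the columns, the upper triangle of the latter matrix is dominated entrywise by the Hilbert matrix $(1/(i+j-1))$. By Hilbert's inequality, that matrix has norm at most $\pi$. The lower triangle is treated by symmetry, so $\tau\le2\pi$.

(c) Here $\mathcal T=W_T\mathcal T_0W_T$. It contains $I_T$ because $W_T^{-2}=I_T+(T-1)\iota\iota'$ is Toeplitz. The lower bound follows as in (b).

The quadratic form $B\mapsto\|B\iota\|^2+\|B'\iota\|^2$ on $\mathcal T_0$ has trace $2(2T-1)/T<4$. Let $\mathcal T_1$ be the span of its eigenvectors with eigenvalue at most $1/2$. Then $\mathcal T_1$ is closed under transposition and has codimension at most $8$ in $\mathcal T_0$. For $B\in\mathcal T_1$,

$$\|W_TBW_T\|_F^2\ge\|(I-\iota\iota')B(I-\iota\iota')\|_F^2\ge\tfrac12\|B\|_F^2.$$

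A standard Gaussian element of $W_T\mathcal T_1W_T$ can therefore be written as $W_TZW_T$, where $Z\in\mathcal T_0$ satisfies the hypothesis of Lemma 1(iii) with $\sigma^2=2$. For $A\succeq0$ with $\|A\|_F=1$, we use $\|W_T\|\le1$ to obtain

$$\langle A,\Phi_{W_T\mathcal T_1W_T}(A)\rangle\le2\big\langle W_TAW_T,\Phi_{\mathcal T_0}(W_TAW_T)\big\rangle\le4\pi.$$

Lemma 1 now gives $\tau\le4\pi+\sqrt8<16$.

(d) and (e) These spaces are obtained from those in (b) and (c) by adding $\mathcal A=\{ux'+yu':x,y\in\mathbb R^T\}$. In (d), $u$ is the first unit vector, and in (e), $u=\iota$. We have $\dim\mathcal A=2T-1$ and $\Phi_{\mathcal A}(uu')=I_T$, so that $\rho(\mathcal A)\ge\sqrt T$. Both bounds now follow from Lemma 1(ii).

(f) Here $\Phi_{\mathcal T}(A)$ is diagonal, with $s$th entry $\sum_{|t-s|\le m}A_{t,t}$. Thus $\tau$ is the norm of a symmetric zero-one matrix whose row sums lie between $m+1$ and $2m+1$. ∎
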